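\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\adom}[1]{\mathrm{adom}(#1)}
\newcommand{\rel}[1]{\mathit{#1}}
\newcommand{\Tower}{\textup{TOWER}}
\newcommand{\NEXP}{\textup{NEXPTIME}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\Bool}{\mathrm{Bool}}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Min}{\mathrm{Min}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Suc}{\mathrm{Succ}}
\newcommand{\NSuc}{\mathrm{NotSucc}}

\begin{document}

\title{Mapping-equivalence and unnesting of nested dependencies are
TOWER-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
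\maketitle

\begin{abstract}
Nested tuple-generating dependencies specify schema mappings that create
objects within other created objects. Kolaitis et al.\ proved that their
logical equivalence is decidable. Bonifati et al.\ proved it NP-complete for
single-function object-creating conjunctive queries, and noted that the
complexity of the general problem was unknown.

We determine this complexity for mappings without source or target
constraints. Entailment and equivalence are \Tower-complete, and hence not
elementary. They are $\Pi_2^p$-complete at nesting depth two, and
co-$(d-2)$-\NEXP-complete at every fixed depth $d\geq3$. At unbounded depth
they are PSPACE-complete if no dependency branches, and \Tower-complete once a
single binary branching is allowed. All these lower bounds hold when one of
the two mappings is just the rule $E(x,y)\to F(x,y)$.

We also show that every nested mapping can be effectively rewritten into an
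equivalent nested mapping of least depth. For fixed $1\leq e<d$, deciding
whether depth $d$ can be lowered to $e$ is exactly as hard as equivalence at
depth~$d$.
\end{abstract}

\section{Introduction}

A schema mapping often has to create an object and then attach an unbounded
amount of data to it, including further created objects. Ordinary
source-to-target tuple-generating dependencies (tgds) cannot express such
grouping. \emph{Nested tgds} were introduced for this purpose in the Clio
project \cite{fuxman}. An example is
\begin{multline*}
\sigma_1:\quad \forall c\,\bigl(\rel{Course}(c)\to\exists o\,
(\rel{Class}(o,c)\land{}\\
\forall s\,(\rel{Takes}(s,c)\to\rel{Member}(s,o)))\bigr),
\end{multline*}
which creates a class for every course and makes all students of the course
members of that same class. It has two levels of implication, so its
\emph{depth} is two.

Nesting is sometimes only apparent. Suppose that the members are made
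anonymous:
\begin{multline*}
\sigma_2:\quad \forall c\,\bigl(\rel{Course}(c)\to\exists o\,
(\rel{Class}(o,c)\land{}\\
\forall s\,(\rel{Takes}(s,c)\to\exists y\,\rel{Member}(y,o)))\bigr).
\end{multline*}
Then $\sigma_2$ is equivalent to two ordinary tgds. The first creates a class
for every course, and the second creates a class with a member for every course
that somebody takes. No finite set of ordinary tgds is equivalent to
$\sigma_1$.

The first systematic study of reasoning about nested tgds is due to Kolaitis,
Pichler, Sallinger and Savenkov \cite{kpss}. They proved that one can decide
entailment between nested mappings, and also whether a nested mapping is
equivalent to one of depth one. Bonifati, Nutt, Torlone and Van den Bussche
\cite{bntv} considered single-function object-creating conjunctive queries (sifo
CQs), which amount to special nested tgds of depth two. They proved entailment
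NP-complete for this class, and pointed out that the complexity for general
nested tgds was unknown. We are not aware of any earlier lower bound beyond
NP-hardness.

It turns out that the behavior of sifo CQs is far from typical. A nested tgd is
a tree of implications, and Table~\ref{tabresults} gives the complexity in terms
of the depth and the number of leaves of this tree. Throughout, instances are
finite, dependencies contain neither constants nor equalities, and there are no
source or target constraints.

\begin{table}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
depth at most & one leaf & at most $\ell$ leaves & any number of leaves\\
\hline
$1$ & NP & NP & NP\\
$2$ & NP & NP & $\Pi_2^p$\\
$d$ & NP & NP & co-$(d-2)$-\NEXP\\
unbounded & PSPACE & \Tower & \Tower\\
\hline
\end{tabular}
\caption{Entailment and equivalence of nested mappings are complete for the
classes shown. Here $d\geq3$ and $\ell\geq2$ are fixed, and leaves are counted
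per dependency. The first row is classical.}
\label{tabresults}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item
Given a plain second-order tgd $\Pi$, a nested tgd $\sigma$ and a number $e$, we
characterize when some nested mapping $\Gamma$ of depth at most $e$ satisfies
$\Pi\models\Gamma\models\sigma$ (Theorem~\ref{theorchar}). All our upper bounds
come from this characterization.
\item
We establish Table~\ref{tabresults} (Theorem~\ref{theormain}). The upper bounds
for entailment allow any plain second-order tgd as premise. The lower bounds
need only the premise $E(x,y)\to F(x,y)$.
\item
We show that an equivalent nested mapping of least depth can be computed
(Corollary~\ref{cormin}). This extends the second decidability result of
Kolaitis et al.\ from depth one to all depths.
\item
We determine the complexity of lowering the depth from $d$ to $e$, for all
$1\leq e<d$ (Theorem~\ref{theorunnest}). If the depth of the input is not
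bounded, the problem is \Tower-complete for every $e\geq1$.
\end{enumerate}

Section~\ref{secapp} describes where these problems arise, and
Section~\ref{secprelim} gives the definitions. Section~\ref{secchar} contains
the characterization and the upper bounds, and Section~\ref{sechard} the lower
bounds. Section~\ref{secdiscuss} compares the methods with earlier work and
lists some remaining questions.

\section{Applications of reasoning about nested tgds} \label{secapp}

Mappings are often generated by tools and simplified afterwards \cite{fknp}. The
most basic simplification removes a dependency that follows from the others. Our
lower bounds show that, for nested tgds, no elementary algorithm recognizes all
such redundancies, even in mappings with two dependencies. On the other hand, if
each dependency contains a bounded number of implications, the problem stays in
NP, however large the joins and however many dependencies there are.

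A second application concerns Skolem functions. There are procedures that try to
rewrite mappings with Skolem functions into nested tgds \cite{agm,haiquix}. The
depth of their output reflects the arguments given to the Skolem functions, and
may be larger than necessary. Once one nested rewriting is known,
Corollary~\ref{cormin} yields one of least depth.

\section{Preliminaries} \label{secprelim}

\subsection{Databases and object-creating programs}

We largely use the terminology of \cite{bntv}. There are disjoint source and
target schemas, whose relation names have positive arity. Atoms have variables
as arguments, facts have constants as arguments, and an \emph{instance} is a
finite set of facts. An \emph{oid} is a term $f(\bar c)$, where $f$ is a
function symbol and $\bar c$ is a tuple of constants. In an \emph{extended
instance}, facts may also have oids as arguments. The set of arguments of the
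facts in $I$ is denoted by $\adom I$. We allow extended instances as target
instances; this is harmless, as oids can be renamed to fresh constants.

A \emph{program} $\Pi$ is a finite set of rules $H\gets B$. Here $B$ is a set of
source atoms, and $H$ is a target atom whose arguments are variables of $B$ or
terms $f(\bar z)$ over variables of $B$. Function symbols may be repeated within
and across rules. The extended instance $\Pi(I)$ consists of all $\alpha(H)$
such that $H\gets B$ is a rule and $\alpha(B)\subseteq I$. A \emph{term over
$I$} is an element of $\adom I$, or an oid built from such elements and a
function symbol of $\Pi$.

A \emph{homomorphism} $g:I\to I'$ of source instances is a mapping of constants
with $g(I)\subseteq I'$. It extends to terms by $g(f(\bar c))=f(g(\bar c))$, and
then
\begin{equation} \label{eqmono}
g(\Pi(I))\subseteq\Pi(I').
\end{equation}
An \emph{oid-homomorphism} $h:J\to J'$ of extended instances fixes all
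constants, maps the oids of $J$ to constants or oids, and satisfies
$h(J)\subseteq J'$.

When its function symbols are existentially quantified, a program is a
\emph{plain second-order tgd} \cite{plain,fkpt}. Thus $(I,J)\models\Pi$ if and
only if there is an oid-homomorphism $\Pi(I)\to J$.

\subsection{Nested dependencies}

In a tree, every node counts as its own ancestor and descendant. We write
$u\preceq v$ if $u$ is an ancestor of $v$.

\begin{definition}
A \emph{nested tgd} is a finite rooted tree of \emph{parts}. A part $p$ has its
own tuples of \emph{universal} variables $\bar x_p$ and \emph{existential}
variables $\bar y_p$, both possibly empty. It also has
\begin{itemize}
\item
a \emph{body} $B_p$: a nonempty set of source atoms over the universal variables
of the ancestors of $p$, in which every variable of $\bar x_p$ occurs;
\item
a \emph{head} $H_p$: a set of target atoms over the universal and existential
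variables of the ancestors of $p$.
\end{itemize}
The nested tgd stands for the sentence $\chi_{\mathrm{root}}$, where
$$
\chi_p=\forall\bar x_p\Bigl(B_p\to\exists\bar y_p\bigl(H_p\land
\bigwedge_{q\text{ child of }p}\chi_q\bigr)\Bigr).
$$
Its \emph{depth} is the largest number of parts on a branch. A \emph{nested
mapping} is a finite set of nested tgds; its depth is the largest depth of a
member.
\end{definition}

\begin{example} \label{exsifo}
Consider a sifo CQ $T(\bar x,f(\bar z))\gets B$. Let $\bar u$ list the variables
of $B$ outside $\bar z$, and let $B'$ be $B$ with $\bar u$ renamed to $\bar u'$.
As a mapping, the query is equivalent to
$\forall\bar z\bar u'(B'\to\exists w\forall\bar u(B\to T(\bar x,w)))$, which has
depth two and one leaf.
\end{example}

\subsection{Triggers and Skolemization}

A \emph{trigger} for a part $p$ in $I$ is a valuation of the universal variables
of the ancestors of $p$ that maps all their bodies into $I$. Triggers for
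different parts are regarded as different. The triggers form a forest, in which
the parent of a trigger is its restriction to the parent part.

A pair $(I,J)$ satisfies a nested tgd exactly when one can choose a
\emph{witness} for each $y\in\bar y_p$ at each trigger for $p$, so that the
following holds. For every trigger $t$ for a part $p$, the head $H_p$ becomes a
subset of $J$ when its variables are evaluated by $t$ and by the witnesses
chosen at the ancestors of $t$.

A nested mapping $\Gamma$ is therefore equivalent to a program of polynomial
size, its \emph{Skolemization}. Each $y\in\bar y_p$ is replaced by a new
function symbol $f_y$, applied to all universal variables of the ancestors of
$p$. Each atom of $H_p$ becomes a rule, whose body is the union of the bodies of
these ancestors. We write $\Gamma(I)$ for the result of this program. A trigger
$t$ for $p$ \emph{owns} the oids $f_y(t)$ with $y\in\bar y_p$, and it
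\emph{produces} the facts obtained from $H_p$. Every oid of $\Gamma(I)$ has
exactly one owner. If $t$ produces a fact, then the oids in that fact are owned
by ancestors of $t$.

\subsection{Entailment, equivalence and unnesting}

We write $\Pi\models\Gamma$, and say that $\Pi$ \emph{entails} $\Gamma$, if
every pair $(I,J)$ satisfying $\Pi$ satisfies $\Gamma$. \emph{Equivalence} is
entailment in both directions. The \emph{unnesting} problem asks, for a nested
mapping $\Sigma$ and a number $e\geq1$, whether $\Sigma$ is equivalent to a
nested mapping of depth at most $e$. The following lemma is standard.

\begin{lemma} \label{lemchase}
For a program $\Pi$ and a nested mapping $\Gamma$, the following are equivalent:
(i) $\Pi\models\Gamma$; (ii) $(I,\Pi(I))\models\Gamma$ for every $I$; (iii) for
every $I$ there is an oid-homomorphism $\Gamma(I)\to\Pi(I)$.
\end{lemma}
\begin{proof}
Since $(I,\Pi(I))\models\Pi$, (i) implies (ii). By Skolemization, (ii) implies
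(iii). Since oid-homomorphisms compose, (iii) implies (i).
\end{proof}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-\NEXP\ is
nondeterministic time $\exp_k(n^{O(1)})$. The class \Tower\ consists of the
problems decidable in time $\exp_{k(n)}(1)$ for some elementary function $k(n)$
\cite{schmitz}. Completeness for \Tower\ refers to elementary reductions. For
all other classes it refers to polynomial-time reductions.

\section{Characterization of entailment and unnesting} \label{secchar}

Fix a program $\Pi$ and a nested tgd $\sigma$ of depth $d$. We treat entailment
and unnesting together, by asking whether some nested mapping $\Gamma$ of depth
at most $e$ satisfies $\Pi\models\Gamma\models\sigma$.

\subsection{Types of triggers}

We consider trees whose nodes are labeled by parts of $\sigma$. A \emph{tree
morphism} is a mapping that preserves the root, the parent relation and the
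labels.

Suppose we are given a finite set of \emph{types}. Each type $\tau$ has a part
$p(\tau)$, and a set $C(\tau)$ of types whose parts are children of $p(\tau)$.
For $m\geq1$, the \emph{unfolding} $U^m_\tau$ is the tree of all sequences
$$
(\tau_1,i_1)\cdots(\tau_j,i_j)\qquad
(j\geq0,\quad \tau_l\in C(\tau_{l-1}),\quad 0\leq i_l<m),
$$
where $\tau_0=\tau$, ordered by the prefix relation. The numbers $i_l$ are
called \emph{indices}. The displayed node $u$ has type $\tau_j$ and label
$p(u)=p(\tau_j)$. We write $U_\tau$ for $U^1_\tau$. A \emph{root type} is a type
whose part is the root of $\sigma$.

\begin{definition}
A \emph{typing} of $\sigma$ is a set of types as above, together with an
assignment of a type to every trigger in every instance, such that for each
trigger $t$ of type $\tau$:
\begin{enumerate}
\item[(T1)]
$t$ is a trigger for $p(\tau)$, and the types of its children belong to
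$C(\tau)$;
\item[(T2)]
there is a tree morphism from $U_\tau$ to the tree of descendants of $t$.
\end{enumerate}
\end{definition}

We use two typings. In the \emph{full typing}, the types for a part $p$ are the
pairs $(p,C)$, where $C$ is any set of types for children of $p$. A trigger for
$p$ receives the type $(p,C)$ in which $C$ is the set of types of its children.
Condition (T2) follows by induction from the leaves.

The \emph{height typing} applies when $\sigma$ has one leaf, so that its parts
can be numbered $1,\dots,d$ from the root. The types for part $j$ are the pairs
$(j,l)$ with $j\leq l\leq d$, and $C(j,l)=\{(j+1,l')\mid j<l'\leq l\}$. A
trigger for $j$ receives the type $(j,l)$ in which $l$ is the last part reached
by its descendants. For (T2), map the whole unfolding onto one longest branch.

\subsection{Canonical instances}

Fix a typing and a root type $\tau$. For each node $u\in U^m_\tau$ and each
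$x\in\bar x_{p(u)}$, take a new constant $x^u$, said to \emph{belong} to $u$.
Let $t_u$ be the valuation that maps $x$ to $x^{u'}$ whenever $u'\preceq u$ and
$x\in\bar x_{p(u')}$. For a nonempty, ancestor-closed set $W\subseteq U^m_\tau$,
put
$$
I(W)=\bigcup_{u\in W}t_u(B_{p(u)}).
$$
Each $t_u$ with $u\in W$ is a trigger in $I(W)$.

A tree morphism $\mu$ from $W$ to a tree of triggers in $I$ induces a
homomorphism $g:I(W)\to I$, given by $g(x^u)=\mu(u)(x)$. It satisfies
$g\circ t_u=\mu(u)$. Likewise, a tree morphism $r:W\to W'$ induces the
homomorphism $x^u\mapsto x^{r(u)}$ from $I(W)$ to $I(W')$, which we also denote
by $r$.

For $v\in U_\tau$, let $W_v$ be the set of nodes of $U^2_\tau$ that consist of a
prefix of $v$ followed by zero or more pairs with index $1$. Put
$$ I_v=I(W_v). $$
Informally, $I_v$ describes what is known to exist after descending to a trigger
along $v$. It contains the branch itself and, for each node on the branch, a
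spare copy of everything below that node. If $v'$ is a child of $v$, then
$W_{v'}$ is obtained from $W_v$ by attaching, with root $v'$, a copy of
$U_{\tau'}$, where $\tau'$ is the type of $v'$. In particular
$I_v\subseteq I_{v'}$.

\subsection{Certificates}

An \emph{item} at a node $v$ is a pair $(y,v)$ with $y\in\bar y_{p(v)}$, or a
pair $(A,v)$ with $A\in H_{p(v)}$. A \emph{date} is a nonempty sequence
$\lambda=(v_1,\dots,v_r)$ of nodes of $U_\tau$ with $v_1\prec\dots\prec v_r$. We
put $I_\lambda=I_{v_r}$. Dates will become the parts of $\Gamma$.

\begin{definition}
An \emph{$e$-certificate} for $\tau$ assigns to every item at every
$v\in U_\tau$ a date consisting of at most $e$ ancestors of $v$. It also assigns
a term $[y,v]$ to every item $(y,v)$. Let $[A,v]$ be obtained from $A$ by
applying $t_v$ to the universal variables, and by replacing each existential
variable $y$ with $[y,v']$, where $v'$ is the ancestor of $v$ whose part
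quantifies $y$. We require:
\begin{enumerate}
\item[(C1)]
if $(y,v)$ has date $\lambda$, then $[y,v]$ is a term over $I_\lambda$;
\item[(C2)]
if $(A,v)$ has date $\lambda$, then $[A,v]\in\Pi(I_\lambda)$;
\item[(C3)]
if $y$ occurs in $A$ and the term $[y,v']$ replacing it in $[A,v]$ is an oid,
then the date of $(y,v')$ is a prefix of the date of $(A,v)$.
\end{enumerate}
\end{definition}

\begin{example}
Let both $\Pi$ and $\sigma$ be the dependency $\sigma_1$ from the Introduction,
and let $\tau$ be the type of a course with students. Then $U_\tau$ has a root
$\varepsilon$ and one child $v$. Writing $s^0$ and $s^1$ for the two copies of
$s$, we have
$$
I_\varepsilon=\{\rel{Course}(c),\rel{Takes}(s^1,c)\},\qquad
I_v=I_\varepsilon\cup\{\rel{Takes}(s^0,c)\}.
$$
Necessarily $[o,\varepsilon]=f_o(c)$, with date $(\varepsilon)$. The fact
$\rel{Member}(s^0,f_o(c))$ is not in $\Pi(I_\varepsilon)$, so its date must be
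$(\varepsilon,v)$. Hence there is no $1$-certificate. If we use $\sigma_2$
instead, we can take $[y,v]=f_y(c,s^1)$ and give every item the date
$(\varepsilon)$.
\end{example}

\begin{theorem} \label{theorchar}
Let $\Pi$ be a program, let $\sigma$ be a nested tgd with a typing, and let
$e\geq1$. There is a nested mapping $\Gamma$ of depth at most $e$ with
$\Pi\models\Gamma\models\sigma$ if and only if every root type has an
$e$-certificate. Such a $\Gamma$ can be computed from the certificates.
\end{theorem}

\paragraph{Proof of sufficiency.}
For each root type $\tau$ we build a nested mapping $\Gamma_\tau$. Its parts are
the dates of length at most $e$, which form a forest under the prefix order.
Reading constants as variables, we define the part $\lambda$ as follows.
\begin{itemize}
\item
Its body is $I_\lambda$. Its universal variables are the elements of
$\adom{I_\lambda}$ that do not occur in the body of its parent, if it has one.
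\item
Its existential variables are the items $(y,v)$ with date $\lambda$ for which
$[y,v]$ is an oid.
\item
Its head has one atom for each item $(A,v)$ with date $\lambda$. This atom is
formed like $[A,v]$, except that $y$ is replaced by the variable $(y,v')$
whenever $[y,v']$ is an oid.
\end{itemize}
Variables quantified in incomparable parts are understood to be renamed apart.
By (C2) and (C3), all variables in a head are in scope. Since the bodies grow
along each branch, a trigger for $\lambda$ in $I$ is simply a homomorphism
$g:I_\lambda\to I$. Let $\Gamma$ be the union of the $\Gamma_\tau$. Its depth is
at most $e$.

To show $\Pi\models\Gamma$, take any $I$. At a trigger $g$, use $g([y,v])$ as
the witness for $(y,v)$; this is defined by (C1). The head atom for $(A,v)$ then
becomes $g([A,v])$, which lies in $\Pi(I)$ by (C2) and (\ref{eqmono}). So
$(I,\Pi(I))\models\Gamma$, and Lemma~\ref{lemchase} applies.

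To show $\Gamma\models\sigma$, let $(I,J)\models\Gamma$ and fix witnesses for
this. Consider a root trigger of $\sigma$ in $I$, of type $\tau$. By (T1), each
descendant $t$ determines a node $v(t)\in U_\tau$, which lists the types on the
path to $t$. Going down from the root, we choose for each $t$ a tree morphism
from $W_{v(t)}$ to the trigger tree. We require that it maps $v(t)$ to $t$ and
extends the morphism chosen for the parent of $t$. This is possible by (T2),
because the new nodes form a copy of the unfolding of the type of $t$. Let
$g_t:I_{v(t)}\to I$ be the induced homomorphism. Then $g_t\circ t_{v(t)}=t$, and
$g_t$ extends $g_{t'}$ for all $t'\preceq t$.

We define the witness for $y$ at $t$ as follows. Let $v=v(t)$. If $[y,v]$ is a
constant, take $g_t([y,v])$. Otherwise let $\lambda$ be the date of $(y,v)$. The
restriction of $g_t$ to $I_\lambda$ is a trigger for the part $\lambda$ of
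$\Gamma_\tau$, and we take the witness for $(y,v)$ at that trigger.

Now let $A\in H_{p(v)}$, and let $\lambda$ be the date of $(A,v)$. At the
restriction of $g_t$ to $I_\lambda$, the head atom for $(A,v)$ evaluates to a
fact of $J$. As the homomorphisms $g_{t'}$ with $t'\preceq t$ are restrictions
of $g_t$, this fact agrees in every argument with the value of $A$ at $t$. Hence
$(I,J)\models\sigma$.

\paragraph{Proof of necessity.}
Let $\Pi\models\Gamma\models\sigma$, where $\Gamma$ has depth at most $e$, and
let $\tau$ be a root type. Put $I=I(U^m_\tau)$, for a number $m$ fixed below. By
Lemma~\ref{lemchase}, there is an oid-homomorphism $h:\Gamma(I)\to\Pi(I)$, and
$(I,\Gamma(I))\models\sigma$. For $u\in U^m_\tau$, let $a(y,u)$ be the witness
for $y$ at $t_u$, and let $a(A,u)\in\Gamma(I)$ be the value of the head atom $A$
at $t_u$. We may assume that every witness is a constant of $I$ or an oid of
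$\Gamma(I)$, since any other witness occurs in no required fact.

We associate triggers of $\Gamma$ with the items at $u$. With $(A,u)$ we
associate some trigger that produces $a(A,u)$. With $(y,u)$ we associate the
owner of $a(y,u)$, provided that this witness is an oid. These triggers and
their ancestors are said to be \emph{used at $u$}. Let $S(u)$ be the set of all
constants that occur, possibly inside oids, in one of the following:
\begin{itemize}
\item
$h(a(y,u))$, for $y\in\bar y_{p(u)}$;
\item
the image under $h$ of an oid of $\Gamma(I)$ owned, or of a fact produced, by a
trigger used at $u$.
\end{itemize}
The size of $S(u)$ is bounded by a number $s$ that depends only on $\Pi$,
$\Gamma$ and $\sigma$. We fix $m=ds+1$.

Next we define a type-preserving tree morphism $\iota:U_\tau\to U^m_\tau$ from
the root down. Given $\iota(v)$, we map the child $v(\tau',0)$ to a child
$\iota(v)(\tau',i)$. The index $i$ is chosen so that no constant in
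$\bigcup_{v'\preceq v}S(\iota(v'))$ belongs to a descendant of this child. Such
an index exists, because the union has at most $ds$ elements.

For $v\in U_\tau$, define a tree morphism $r_v:U^m_\tau\to W_v$ as follows. It
keeps the types in a sequence $u$. It sets the indices to $0$ on the longest
common prefix of $u$ and $\iota(v)$, and to $1$ afterwards. Thus
$r_v(\iota(v))=v$, and $r_v$ induces a homomorphism $I\to I_v$. Suppose that
$v'\prec v$, and let $v^+$ be the child of $v'$ on the path to $v$. Then $r_v$
and $r_{v'}$ can differ only on descendants of $\iota(v^+)$. By the choice of
$\iota$,
\begin{equation} \label{eqstable}
\text{$r_v$ and $r_{v'}$ agree on $S(\iota(v'))$ whenever $v'\preceq v$.}
\end{equation}

The terms of the certificate are
$$ [y,v]=r_v(h(a(y,\iota(v)))). $$
It follows that
\begin{equation} \label{eqfact}
[A,v]=r_v(h(a(A,\iota(v)))).
\end{equation}
Indeed, the two sides agree at universal variables because
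$r_v\circ t_{\iota(v)}=t_v$, and at existential variables by (\ref{eqstable}).

To define the dates, consider a trigger $t$ of $\Gamma$ used at $\iota(v)$. Let
$t^1,\dots,t^k=t$ be its ancestors, listed from the root, so that $k\leq e$. Let
$v_j$ be the shortest prefix of $v$ such that $t^j$ is used at $\iota(v_j)$. The
triggers used at a node are closed under ancestors, so
$v_1\preceq\dots\preceq v_k$. Deleting repetitions gives a date $\lambda(t,v)$.
An item at $v$ receives the date $\lambda(t,v)$, where $t$ is associated with
the corresponding item at $\iota(v)$. The only items left are those $(y,v)$ for
which $a(y,\iota(v))$ is a constant. They receive the date $(v)$, and clearly
satisfy (C1).

Take any other item at $v$, with trigger $t$, and let $v'$ be the last node of
its date. Then $t$ is used at $\iota(v')$. By (\ref{eqstable}), we may therefore
replace $r_v$ with $r_{v'}$ in the definition of $[y,v]$, or in (\ref{eqfact}).
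Since $r_{v'}$ is a homomorphism from $I$ to $I_{v'}$, this gives (C1) and, by
(\ref{eqmono}), also (C2).

Finally, let $y$ occur in $A$, and let $[y,v']$ be an oid, as in (C3). Then
$a(y,\iota(v'))$ is an oid, since $h$ and $r_{v'}$ map constants to constants.
It occurs in $a(A,\iota(v))$, so its owner $t'$ is an ancestor of the trigger
$t$ associated with $(A,\iota(v))$. Each ancestor of $t'$ is already used at
$\iota(v')$, so it contributes the same node to $\lambda(t',v')$ as to
$\lambda(t,v)$. Hence the first date is a prefix of the second.
\qed

\begin{corollary} \label{cormin}
Let $\Sigma$ be a nested mapping of depth $d$.
\begin{enumerate}
\item
A program $\Pi$ entails $\Sigma$ if and only if all root types of all members of
$\Sigma$ have $d$-certificates with respect to $\Pi$.
\item
$\Sigma$ is equivalent to a nested mapping of depth at most $e$ if and only if
all root types of all its members have $e$-certificates with respect to the
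Skolemization of $\Sigma$.
\item
An equivalent nested mapping of least depth can be computed from $\Sigma$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first statement, note that if $\Pi\models\sigma$, then $\{\sigma\}$ can
serve as $\Gamma$. For the second, an equivalent mapping serves as $\Gamma$ for
every $\sigma\in\Sigma$. Conversely, the union of the mappings $\Gamma$ obtained
for the members of $\Sigma$ is equivalent to $\Sigma$. The third statement
follows because there are only finitely many candidate certificates for each
$e\leq d$.
\end{proof}

\subsection{Computational complexity}

\begin{proposition} \label{propupper}
Let $\Sigma$ range over the nested mappings described by an entry of
Table~\ref{tabresults}. Then the class in that entry contains the problem
whether a given program entails $\Sigma$, as well as the unnesting problem for
$\Sigma$.
\end{proposition}
\begin{proof}
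By Corollary~\ref{cormin}, we must test whether every root type has an
$e$-certificate. Let $n$ be the input size. In the full typing, let $n_j$ be the
number of types for parts at level $j$, the root being at level $1$. Then
$n_d\leq n$ and $n_j\leq n2^{n_{j+1}}$. A root type is given by a set of types
at level $2$, and $U^2_\tau$ has at most
$$ M=(n+2n_2+\dots+2n_d)^d $$
nodes.

If the depth and the number of leaves are both bounded, then each dependency has
boundedly many types, and certificates have polynomial size. We can guess them
all, with a rule and a valuation for each instance of (C2). This gives NP. At
depth two, root types and certificates still have polynomial size, which gives
$\Pi_2^p$.

For the other entries we use an alternating procedure, started at the root of
$U_\tau$. At a node $v$ it guesses the terms and dates of the items at $v$. It
checks (C1)--(C3) for these items, which involves only the guesses made at
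ancestors of $v$. It then moves universally to the children of $v$. The
procedure accepts exactly when a certificate exists, and exhaustive search
simulates it in time $M^{n^{O(1)}}$.

For fixed $d\geq3$, this time is at most $\exp_{d-2}(n^{O(1)})$. The complement
of the problem is thus in $(d-2)$-\NEXP: guess a dependency and a root type, and
verify that there is no certificate. For unbounded $d$, trying all root types
takes time $\exp_{O(n)}(n)$, so the problem is in \Tower.

If every dependency has one leaf, we use the height typing instead. There are at
most $d$ root types per dependency. Nodes of $U^2_\tau$, terms and dates all
have polynomial-size descriptions. To verify (C2), guess a rule, a valuation,
and for each body atom a node of the relevant set $W_v$ that contributes the
required fact. The procedure now runs in alternating polynomial time, which is
PSPACE \cite{cks}.
\end{proof}

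\section{Hardness of entailment by a copy rule} \label{sechard}

Throughout this section, $\kappa$ denotes the \emph{copy rule}
$\forall xy\,(E(x,y)\to F(x,y))$.

\subsection{From validity to entailment}

A \emph{nested sentence} is defined like a nested tgd, except that bodies and
heads are over one and the same schema. It is \emph{valid} if it holds in every
instance of that schema.

\begin{lemma} \label{lembinary}
From a nested sentence $\nu$ one can compute in polynomial time a nested tgd
$\sigma$ from $\{E\}$ to $\{F\}$, with the same tree of parts, such that
$\kappa\models\sigma$ if and only if $\nu$ is valid.
\end{lemma}
\begin{proof}
Give the root new universal variables $\bar c$: a variable $c_R$ for each
relation name $R$, a variable $c_i$ for each argument position $i$, and one more
variable $c$. Add all atoms $E(c,c_R)$ and $E(c,c_i)$ to the root body. Replace
each occurrence of an original atom $R(v_1,\dots,v_r)$ by
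$$
\gamma_R=E(c_R,w)\land\bigwedge_{i=1}^r
\bigl(E(w,w_i)\land E(c_i,w_i)\land E(w_i,v_i)\bigr).
$$
The variables $w,w_1,\dots,w_r$ are new for each occurrence. They are quantified
in the same part, universally for a body atom and existentially for a head atom.
Call the result $\nu'$, and obtain $\sigma$ by changing $E$ to $F$ in all heads.
By Lemma~\ref{lemchase}, $\kappa\models\sigma$ if and only if $\nu'$ is valid.

Given an instance $G$ of $\{E\}$ and values for $\bar c$ that satisfy the added
root atoms, the formulas $\exists w\,w_1\dots w_r\,\gamma_R$ define an instance
$I(G,\bar c)$ of the original schema. The sentence $\nu'$ holds in $G$ exactly
when $\nu$ holds in all these instances. Moreover, every instance has the form
$I(G,\bar c)$. To see this, take distinct new constants for $\bar c$, the added
root atoms, and one copy of $\gamma_R$ for each $R$-fact, with new constants for
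$w,w_1,\dots,w_r$. So $\nu'$ is valid if and only if $\nu$ is.
\end{proof}

We shall evaluate Boolean circuits in heads, by a familiar device (see, e.g.,
\cite{gp}). The root gets two universal variables $\zero$ and $\one$. Its body
includes the set $\Bool$, which consists of $\rel{Zero}(\zero)$,
$\rel{One}(\one)$, and the rows of the truth tables $\rel{And}$, $\rel{Or}$ and
$\rel{Not}$, written with $\zero$ and $\one$. A circuit is written with one
existential variable and one atom per gate.

When proving validity, we use the values of $\zero$ and $\one$ as truth values.
The atom of a correctly evaluated gate then holds, whatever else the instance
contains. When refuting validity, we use instances in which these five relations
are the actual tables over two constants $0$ and $1$.

\subsection{Small depth and single branches}

\begin{proposition} \label{propsmall}
Validity of nested sentences is NP-hard at depth one, $\Pi_2^p$-hard at depth
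two, and PSPACE-hard for sentences with one leaf.
\end{proposition}
\begin{proof}
At depth one, validity is containment of conjunctive queries \cite{cm}. For the
other claims we reduce from quantified Boolean formulas \cite{stockph}, assuming
that every variable is an input of some gate of the matrix $\varphi$.

Consider $\forall a_1\dots a_n\exists\bar b\,\varphi$. The root body consists of
$\Bool$ and the atoms $P_i(\zero)$. The root quantifies $\bar a$, $\bar b$ and
the gates existentially. Its head contains the atoms $P_i(a_i)$ and states that
$\varphi$ evaluates to true. For each $i$ there is a leaf
$P_i(\one)\to\rel{One}(a_i)$.

If the formula is true, then at any root trigger we make $a_i$ true exactly when
$P_i(\one)$ holds, and choose a suitable $\bar b$. So the sentence is valid.
Conversely, given a truth assignment to $\bar a$, take the instance that
contains every $P_i(0)$, and contains $P_i(1)$ exactly when $a_i$ is true. The
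witnesses for $\bar a$ must equal this assignment. Validity thus provides a
satisfying $\bar b$.

Now consider $\forall a_1\exists b_1\dots\forall a_n\exists b_n\,\varphi$. We
use a single branch, with parts
$$ 0,\ 1,\ \dots,\ n,\ n',\ \dots,\ 1' $$
in this order. Part $0$ has body $\Bool$. Part $i$ has universal variable $x_i$,
body $P(x_i,\zero)$, existential variables $a_i$ and $b_i$, and head
$P(x_i,a_i)$. Part $n$ also states that $\varphi$ evaluates to true. Part $i'$
has body $P(x_i,\one)$ and head $\rel{One}(a_i)$.

If the formula is true, make $a_i$ true exactly when $P(x_i,\one)$ holds, and
choose $b_i$ by a winning strategy. This shows validity. Conversely, suppose
that there are witnesses in the instance whose $P$-facts are $P(0,0)$, $P(1,0)$
and $P(1,1)$. At every trigger for part $i$, the witness for $a_i$ equals $x_i$.
For $x_i=0$ this is forced by the atom $P(x_i,a_i)$. For $x_i=1$ it is forced by
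part $i'$, which is reached by setting $x_j=1$ for all $j>i$. The witness for
$b_i$ depends only on $x_1,\dots,x_i$, so these witnesses form a winning
strategy.
\end{proof}

\subsection{One-sided sentences}

The obstacle to larger lower bounds is that bodies cannot mention existential
variables. In the negation of a nested sentence, a universally quantified
variable therefore occurs only in negated atoms. We first show that this is the
only restriction that matters.

\begin{definition}
A \emph{one-sided sentence} is a first-order sentence without equality that is
built from negated atoms and \emph{tests} by means of $\land$, $\lor$, universal
quantifiers and existential blocks $\exists\bar x$. A test is a nonempty
conjunction of atoms, all of whose variables are existentially quantified. The
\emph{rank} of a formula is the largest number of existential blocks on a path
in its syntax tree.
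\end{definition}

Models are understood to have nonempty universes.

\begin{lemma} \label{lemcompile}
From a one-sided sentence $\theta$ of rank $k$ one can compute in polynomial
time a nested sentence of depth at most $k+2$ that is valid if and only if
$\theta$ has no finite model.
\end{lemma}
\begin{proof}
The \emph{level} of an occurrence of a subformula is the number of existential
blocks strictly above it. Tests are not decomposed further. By renaming and
padding, we may assume that all blocks of level $i-1$ quantify the same nonempty
tuple $\bar x_i$. We also assume that these tuples are disjoint, and that each
universal quantifier has its own variable. With a new relation name $\rel{Sel}$,
let
$$ D(x)=\rel{Sel}(\zero,x,x)\land\rel{Sel}(\one,x,\one). $$

The nested sentence has a branch of parts $0,\dots,k$. Part $0$ has universal
variables $\zero$, $\one$ and $x_0$. Its body consists of $\Bool$, $D(x_0)$, and
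$R(\one,\dots,\one)$ for each relation name $R$ of $\theta$. For $i\geq1$, part
$i$ has universal variables $\bar x_i$, and its body states $D(x)$ for each of
them.

For each subformula occurrence $\eta$ of level $i$, part $i$ gets an existential
variable $b_\eta$ and the head atom $\rel{And}(b_\eta,b_\eta,b_\eta)$. We make
the following further additions.
\begin{itemize}
\item
If $\eta=\eta_1\land\eta_2$, the head of part $i$ gets
$\rel{And}(b_{\eta_1},b_{\eta_2},b_\eta)$. Disjunction is treated in the same
way, with $\rel{Or}$.
\item
If $\eta=\forall u\,\eta_1$, part $i$ gets the \emph{existential} variable $u$,
and its head gets $D(u)$ and $\rel{And}(b_{\eta_1},b_{\eta_1},b_\eta)$.
\item
If $\eta=\exists\bar x_{i+1}\,\eta_1$, the head of part $i+1$ gets
$\rel{Or}(b_{\eta_1},b_\eta,b_\eta)$, which expresses $b_{\eta_1}\leq b_\eta$.
\item
If $\eta=\neg R(v_1,\dots,v_r)$, part $i$ gets new existential variables
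$v_1',\dots,v_r'$. Its head gets $R(v'_1,\dots,v'_r)$ and all atoms
$\rel{Sel}(b_\eta,v_j,v'_j)$.
\item
If $\eta$ is a test, part $k$ gets a new leaf as a child, with body $\eta$ and
head $\rel{One}(b_\eta)$. This body is legal because $\theta$ is one-sided.
\end{itemize}
Finally, the head of part $0$ gets $\rel{Zero}(b_\theta)$.

Suppose that $\theta$ has no finite model, and consider a root trigger in any
instance. Restrict the relations of $\theta$ to the elements satisfying $D$.
This gives a finite nonempty structure $\mathfrak A$, in which $\theta$ is
false. At a trigger for part $i$, process the subformulas of level $i$ from the
outside in. For $\forall u\,\eta_1$, choose $u$ in $\mathfrak A$ so as to
falsify $\eta_1$ if possible, and arbitrarily otherwise. Let $b_\eta$ be the
truth value of $\eta$ in $\mathfrak A$ under the current values. For a negated
atom, take $v'_j=v_j$ if it is false, and $v'_j=\one$ if it is true. All head
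atoms then hold, so the nested sentence is valid.

Conversely, let $\mathfrak A$ be a finite model of $\theta$, not containing $0$
or $1$. Add to its facts the Boolean tables, the facts $R(1,\dots,1)$, and
$D(a)$ for each element $a$ of $\mathfrak A$. Suppose that the nested sentence
has witnesses in this instance. All $b_\eta$ are then Boolean, and all variables
of $\theta$ take values in $\mathfrak A$. We claim that, for $\eta$ of level $i$
and any trigger for part $i$, if $b_\eta=0$ then $\eta$ is false in
$\mathfrak A$.

The proof is by induction on $\eta$. For a negated atom, $b_\eta=0$ forces
$v'_j=v_j$, so $R(v_1,\dots,v_r)$ holds in $\mathfrak A$. If a test is true, the
trigger extends to a trigger for its leaf, so $b_\eta=1$. The connectives are
immediate. For $\forall u\,\eta_1$, the witness for $u$ falsifies $\eta_1$. For
$\exists\bar x_{i+1}\,\eta_1$, every value of $\bar x_{i+1}$ in $\mathfrak A$
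gives a child trigger, at which $b_{\eta_1}=0$. This proves the claim. Since
$b_\theta=0$, it contradicts $\mathfrak A\models\theta$.
\end{proof}

The construction uses one leaf per test. If the depth does not matter, two
leaves suffice.

\begin{lemma} \label{lemfork}
From a one-sided sentence $\theta$ one can compute in polynomial time a nested
sentence with at most two leaves that is valid if and only if $\theta$ has no
finite model.
\end{lemma}
\begin{proof}
Put $\theta$ in prenex form, which keeps it one-sided. Split its tests into
single atoms $R_1(\bar v_1),\dots,R_m(\bar v_m)$. Take new relation names $L_j$
and $M_j$ for $1\leq j\leq m$. Replace the $j$th test by
$$
\exists z\,\Bigl(\bigl(\textstyle\bigwedge_{i\leq j}L_i(z,\bar v_i)\bigr)\land
\bigl(\textstyle\bigwedge_{i\geq j}M_i(z)\bigr)\Bigr),
$$
which we regard as containing two tests. Conjoin each negated atom
$\neg R(\bar u)$ with the formulas
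$\forall z'(\neg L_j(z',\bar u)\lor\neg M_j(z'))$, for all $j$ with $R_j=R$. The
result $\theta'$ is one-sided.

Given a finite model of $\theta'$, reinterpret each original relation name $R$.
Let it contain the tuples $\bar a$ for which
$\exists z(L_j(z,\bar a)\land M_j(z))$ holds for some $j$ with $R_j=R$. Whenever
a replacement formula was true, the literal it replaced is true under the new
interpretation. As $\theta$ is monotone in its literals, we obtain a model of
$\theta$.

Conversely, take a finite model of $\theta$. Since $\theta$ has no equality, we
can duplicate elements until there are $m$ distinct elements $z_1,\dots,z_m$.
Put
$$
M_i=\{z_j\mid j\leq i\},\qquad
L_i=\{(z_j,\bar a)\mid j>i,\text{ or }j=i\text{ and }R_i(\bar a)\}.
$$
Then $L_j(z,\bar a)\land M_j(z)$ holds exactly when $z=z_j$ and $R_j(\bar a)$.
Moreover, $z_j$ satisfies all other atoms in the replacement of the $j$th test.
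Each replacement is thus equivalent to the original literal, and $\theta'$
holds.

Now apply Lemma~\ref{lemcompile} to $\theta'$. All blocks $\exists z$ have the
same level, so they keep a common variable. The bodies of the leaves therefore
form two chains under inclusion. These leaves quantify no variables, and for
$B\subseteq B'$ the formula $(B\to H)\land(B'\to H')$ is equivalent to
$B\to(H\land(B'\to H'))$. So each chain can be stacked into a single branch.
\end{proof}

\subsection{Large numbers in one-sided sentences}

We use the following standard form of the tiling problem. The input consists of
a finite set of tiles, horizontal and vertical compatibility relations, a tile
$s_0$, and a number $n\geq1$ in unary. The question is whether the square of
side $\exp_k(n)$ has a compatible tiling with $s_0$ at $(0,0)$. The usual
encoding of machine configurations as rows \cite{veb} shows that this is
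$k$-\NEXP-hard for each fixed $k\geq1$, and \Tower-hard when $k$ is part of the
input \cite{schmitz}.

\begin{proposition} \label{proptiling}
From $k\geq1$ and a tiling input one can compute a one-sided sentence of rank at
most $k$ that has a finite model if and only if the tiling exists. The time
needed is $2^{O(k)}$ times a polynomial in the size of the tiling input.
\end{proposition}
\begin{proof}
Let $N_l=\exp_l(n)$. A number $i<N_l$ has bits $i[j]$ for $j<N_{l-1}$, where bit
$0$ is least significant. We use unary relations $P_{j,b}$ and binary relations
$Q^l_b$, for $j<n$, $2\leq l\leq k$ and $b\in\{0,1\}$. In any structure, we say
that an element $a$ \emph{$l$-represents} $i<N_l$ in the following cases:
\begin{itemize}
\item
$l=1$, and $P_{j,i[j]}(a)$ holds for all $j<n$;
\item
$l\geq2$, and for every $j<N_{l-1}$ there is an element $c$ that
$(l-1)$-represents $j$ and satisfies $Q^l_{i[j]}(a,c)$.
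\end{itemize}
An element may represent several numbers, or none. The \emph{standard structure}
has universe $\{0,\dots,N_k-1\}$. In it, $P_{j,b}(i)$ holds when $i<N_1$ and
$i[j]=b$, and $Q^l_b(i,j)$ holds when $i<N_l$, $j<N_{l-1}$ and $i[j]=b$.

A formula \emph{$l$-certifies} a relation $\rho$ on the numbers below $N_l$ if
it has two properties.
\begin{description}
\item[Soundness.]
In any structure, if the formula holds for elements that $l$-represent the
numbers $\bar\imath$, then $\bar\imath\in\rho$.
\item[Completeness.]
In the standard structure, it holds for all $\bar\imath\in\rho$.
\end{description}
For each $l\leq k$ we construct formulas $\Min_l(u)$, $\Max_l(u)$, $u<_lv$,
$u\leq_lv$ and $\Suc_l(u,v)$. They will $l$-certify $u=0$, $u=N_l-1$, $u<v$,
$u\leq v$ and $v=u+1$, respectively. Their free variables will occur only in
negated atoms, so they can be applied to universally quantified variables. We
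write $u\neq_lv$ for $u<_lv\lor v<_lu$.

We also construct a formula $\Num_l(x)$. It will be sound in the sense that any
element satisfying it $l$-represents some number. It will be complete in the
sense that all $i<N_l$ satisfy it in the standard structure. We apply it only to
existentially quantified variables. All formulas with subscript $l$ will have
rank at most $l-1$.

\emph{Base case.}
Put $\Num_1(x)=\bigwedge_{j<n}(P_{j,0}(x)\lor P_{j,1}(x))$. Each of the five
relations is a polynomial-size combination, by $\land$ and $\lor$, of statements
of the form ``bit $j$ of $u$ is $b$''. Replace such a statement by
$\neg P_{j,1-b}(u)$. This is sound and complete.

\emph{Comparisons for $l\geq2$.}
Let $(\forall p\in_bu)\,\psi$ abbreviate $\forall p\,(\neg Q^l_b(u,p)\lor\psi)$.
Formulas written without a subscript have subscript $l-1$. Define
\begin{align*}
\Min_l(u)&=\forall p\,\neg Q^l_1(u,p),\qquad
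\Max_l(u)=\forall p\,\neg Q^l_0(u,p),\\
K(u,v,w)&=\Num(w)\land(\forall p\in_1u)(p\neq w)\land
(\forall q\in_0v)(q\neq w)\\
&\qquad{}\land(\forall p\in_1u)(\forall q\in_0v)(p\neq q\lor p<w),\\
(u<_lv)&=\exists w\,K(u,v,w),\\
(u\leq_lv)&=(u<_lv)\lor(\forall p\in_1u)(\forall q\in_0v)(p\neq q),\\
\Suc_l(u,v)&=\exists w\,\bigl[K(u,v,w)\land(\forall p\in_0u)(w\leq p)\land
(\forall q\in_1v)(w\leq q)\\
&\qquad{}\land(\forall p\in_0u)(\forall q\in_1v)(p\neq q\lor p\leq w)\bigr].
\end{align*}
Read numerically, $K$ says that the bits of $(u,v)$ at position $w$ are $(0,1)$,
and that they are $(1,0)$ only at lower positions. Such a $w$ exists exactly
when $u<v$. The extra disjunct of $\leq_l$ says that no position carries
$(1,0)$; this holds when $u=v$, and it implies $u\leq v$. The extra conjuncts of
$\Suc_l$ say that all positions below $w$ carry $(1,0)$, and that no position
above $w$ carries $(0,1)$. Together with $K$, this describes the addition of
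one.

In the standard structure the bounded quantifiers range over exactly the
positions with the stated bit, so completeness follows by induction. For
soundness, let $u$ and $v$ represent $i$ and $i'$. By soundness of $\Num$, the
element chosen for $w$ represents some position; fix one. Instantiate the
universal quantifiers with the elements that witness the representations of $i$
and $i'$. These cover all positions with the stated bit. By soundness at level
$l-1$, the numerical reading holds for $i$ and $i'$.

\emph{Numbers for $l\geq2$.}
Write $Q(x,y)$ for $Q^l_0(x,y)\lor Q^l_1(x,y)$, and define
\begin{multline*}
\Num_l(x)=\exists y\,\bigl(Q(x,y)\land\Num(y)\land\Min(y)\bigr)\land{}\\
\bigwedge_{b=0,1}(\forall p\in_bx)\Bigl(\Max(p)\lor
\exists y\,\bigl(Q(x,y)\land\Num(y)\land\Suc(p,y)\bigr)\Bigr).
\end{multline*}
Completeness is clear. Suppose that $\Num_l(a)$ holds in some structure. By
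induction on $j<N_{l-1}$, we find an element $c_j$ that represents $j$ and
satisfies $Q(a,c_j)$. The first conjunct gives $c_0$. If $j<N_{l-1}-1$, then
$\Max(c_j)$ is false by soundness. So the second conjunct gives an element that
represents some number, and by soundness of $\Suc$ that number is $j+1$. Now
choose bits $b_j$ such that $Q^l_{b_j}(a,c_j)$ holds. Then $a$ represents the
number with these bits.

Each level adds at most one to the rank, and multiplies the size by at most a
constant.

\emph{The tiling.}
From here on, the omitted subscript is $k$. Let $u\approx v$ stand for
$u\leq v\land v\leq u$, which certifies equality. The formula
$$
\NSuc(u,u')=\Max(u)\lor\exists x\,(\Num(x)\land\Suc(u,x)\land x\neq u')
$$
certifies that $u'$ differs from $u+1$. Take a binary relation $T_s$ for each
tile $s$. Our sentence is the conjunction of
\begin{gather}
\exists xy\,\bigl(\Num(x)\land\Num(y)\land\Min(x)\land\Min(y)\land
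T_{s_0}(x,y)\bigr), \label{eqorigin}\\
\forall u\,\bigl(\Max(u)\lor\exists x\,(\Num(x)\land\Suc(u,x))\bigr),
\label{eqall}\\
\forall uv\,\exists xy\,\bigl(\Num(x)\land\Num(y)\land u\approx x\land
v\approx y\land\textstyle\bigvee_sT_s(x,y)\bigr), \label{eqcover}
\end{gather}
of the formulas
\begin{equation} \label{eqhor}
\forall uvu'v'\,\bigl(\neg T_s(u,v)\lor\neg T_{s'}(u',v')\lor
\NSuc(u,u')\lor v\neq v'\bigr)
\end{equation}
for all horizontally incompatible pairs $(s,s')$, and of the symmetric formulas
for all vertically incompatible pairs. It is one-sided and has rank at most $k$.

A tiling expands the standard structure to a model, by completeness. Conversely,
take any model. By (\ref{eqorigin}) and (\ref{eqall}), every number below $N_k$
is represented. By (\ref{eqcover}), for each $(i,j)$ there is a fact $T_s(a,b)$
in which $a$ represents $i$ and $b$ represents $j$. Choose one such fact and
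place its tile at $(i,j)$, using (\ref{eqorigin}) at the origin. Suppose that
the tiles at $(i,j)$ and $(i+1,j)$ were incompatible. By soundness, their two
facts would falsify all four disjuncts of (\ref{eqhor}). The vertical case is
the same, so we have a tiling.
\end{proof}

We can now assemble the classification.

\begin{theorem} \label{theormain}
For nested mappings restricted as in an entry of Table~\ref{tabresults},
entailment and equivalence are complete for the class in that entry. The upper
bounds for entailment hold with an arbitrary program as premise. The lower
bounds hold when the premise, or one side of the equivalence, is $\{\kappa\}$.
\end{theorem}
\begin{proof}
The upper bounds follow from Proposition~\ref{propupper}, since all the classes
are closed under intersection.

Validity of nested sentences is hard for each class. For NP, $\Pi_2^p$ and
PSPACE, this is Proposition~\ref{propsmall}. For fixed $d\geq3$, combine
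Proposition~\ref{proptiling}, taking $k=d-2$, with Lemma~\ref{lemcompile}; the
resulting sentence is valid exactly when there is no tiling. For unbounded depth
and two leaves, use Lemma~\ref{lemfork} instead. This reduction is elementary,
and \Tower\ is closed under complement.

Lemma~\ref{lembinary} turns validity into $\kappa\models\sigma$ without changing
the tree of parts. Finally, $\kappa\models\sigma$ holds exactly when
$\{\kappa\}$ and $\{\kappa,\sigma\}$ are equivalent.
\end{proof}

\subsection{From entailment to unnesting}

The next reduction produces a mapping that needs either all of its nesting or
none of it.

\begin{lemma} \label{lemgap}
Let $d\geq2$, and let $\sigma$ be a nested tgd from $\{E\}$ to $\{F\}$ of depth
at most $d$. In time polynomial in $d$ and the size of $\sigma$, one can compute
a nested mapping $\Sigma$ of depth $d$ such that:
\begin{enumerate}
\item
if $\kappa\models\sigma$, then $\Sigma$ is equivalent to a mapping of depth one;
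\item
otherwise, every nested mapping equivalent to $\Sigma$ has depth at least $d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a new unary source relation $P$, and new target relations $F'$ and $G$.
Give the root of $\sigma$ a universal variable $z_1$, the body atom $P(z_1)$,
and an existential variable $w_1$. Replace every head atom $F(u,v)$ by
$F'(w_1,u,v)$. Below the root, add a new branch of parts $2,\dots,d$. Part $i$
has universal variable $z_i$, body $P(z_i)$ and existential variable $w_i$. Part
$d$ has head $G(w_1,\dots,w_d,z_1,\dots,z_d)$, and the other new heads are
empty. Call the result $\sigma^*$. Let $\Delta$ consist of the two tgds
\begin{gather*}
P(w)\land E(x,y)\to F'(w,x,y),\\
P(u_1)\land\dots\land P(u_{2d})\to G(u_1,\dots,u_{2d}),
\end{gather*}
and put $\Sigma=\Delta\cup\{\sigma^*\}$.

Suppose that $\kappa\models\sigma$. Then $(I,\Delta(I))\models\sigma^*$ for all
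$I$: keep the witnesses for $\sigma$ in $\kappa(I)$, and use $z_1$ for every
$w_i$. Hence $\Sigma$ is equivalent to $\Delta$.

Otherwise, $\sigma$ fails in some pair $(I_0,\kappa(I_0))$, say at the root
trigger $t_0$. Let $\Gamma$ be a nested mapping equivalent to $\Sigma$. Obtain
$I$ from $I_0$ by adding $P(c)$ for $m$ new constants $c$. By
Lemma~\ref{lemchase}, there are an oid-homomorphism $h:\Gamma(I)\to\Sigma(I)$
and witnesses for $\sigma^*$ in $(I,\Gamma(I))$.

Extend $t_0$ along the new branch by choosing values $c_1,\dots,c_d$ in $P$ for
$z_1,\dots,z_d$, one at a time. Let $a_i$ be the resulting witness for $w_i$. We
choose $c_i$ so that it does not occur in $h(o)$ for any oid $o$ of $\Gamma(I)$
that has the same owner as one of $a_1,\dots,a_{i-1}$. The number of excluded
constants is bounded independently of $m$, so this is possible when $m$ is
large. We obtain a fact $G(\bar a,\bar c)\in\Gamma(I)$.

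Suppose that $h(a_1)$ were a constant. The $F'$-facts required at and below the
chosen root trigger have first argument $a_1$. Their images under $h$ would then
be produced by $\Delta$, so they would be copies of $E$-facts. The images of the
witnesses would thus satisfy $\sigma$ at $t_0$ in $(I_0,\kappa(I_0))$, a
contradiction.

So $h(a_1)$ is an oid, and $G(h(\bar a),\bar c)$ is produced by $\sigma^*$. Each
$h(a_i)$ is therefore an oid in which $c_i$ occurs. It follows that
$a_1,\dots,a_d$ are oids and, by the choice of the $c_i$, that their owners are
pairwise distinct. All these owners are ancestors of a trigger that produces
$G(\bar a,\bar c)$. Hence $\Gamma$ has depth at least $d$.
\end{proof}

\begin{theorem} \label{theorunnest}
Fix $1\leq e<d$. Deciding whether a nested mapping of depth at most $d$ is
equivalent to one of depth at most $e$ is $\Pi_2^p$-complete if $d=2$, and
co-$(d-2)$-\NEXP-complete if $d\geq3$. If the depth of the input is unbounded,
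the problem is \Tower-complete for every fixed $e\geq1$.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{propupper}. Hardness follows from
Theorem~\ref{theormain} and Lemma~\ref{lemgap}. In the unbounded case, apply the
lemma with $d$ equal to the larger of $e+1$ and the depth of $\sigma$.
\end{proof}

\section{Discussion} \label{secdiscuss}

From depth three on, every further level of nesting costs one exponential, both
for comparing mappings and for simplifying them. This cost does not come from
object creation in the premise, since the copy rule creates no objects. It comes
from the number of different trees of triggers that the conclusion can have.

\paragraph{Sifo CQs}
By Example~\ref{exsifo}, the NP bound of Bonifati et al.\ \cite{bntv} for
entailment is a special case of Theorem~\ref{theormain}. The bound survives when
the premise is any plain second-order tgd, and the conclusion is any set of
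nested tgds with a bounded number of parts each. Their proof takes many colored
copies of a body, finds a color avoided by a Skolem term, and then collapses the
colors to two. Our maps $\iota$ and $r_v$ carry out this idea of theirs along
every branch of a tree.

\paragraph{Patterns and cloning}
The unfoldings of the full typing, their canonical instances, and the use of
sufficiently many copies of each subtree are essentially the patterns and clones
of Kolaitis et al.\ \cite{kpss}. The decidability of entailment, and of
unnesting to depth one, is due to them. The new ingredient in
Theorem~\ref{theorchar} is the use of dates. They record when an arbitrary
mapping $\Gamma$ commits itself to its triggers, and so remove the need to know
the size of $\Gamma$ in advance. Containment of nested queries, under different
semantics, was studied earlier by Levy and Suciu \cite{ls} and by Dong, Halevy
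and Tatarinov \cite{dht}.

\paragraph{Counters}
Addressing the bits of a large number by smaller numbers goes back to Stockmeyer
\cite{stockthesis}; see also Frick and Grohe \cite{fg}. Voigt \cite{voigt}
obtained a hierarchy of $k$-\NEXP-complete problems in the separated fragment of
first-order logic, where universal and existential variables may not share an
atom. Our restriction is different: they may share negated atoms, but a
universal variable may occur in no positive atom. This is why
Proposition~\ref{proptiling} compares numbers only through the absence of bits,
and enforces the presence of bits only for existentially chosen elements.

\paragraph{Constraints and further questions}
Kolaitis et al.\ also consider equality-generating dependencies on the source.
Our lower bounds apply when such constraints are allowed in the input, but we
have proved the upper bounds only without them. Likewise, our upper bounds allow
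an arbitrary program as premise, but require a nested conclusion. Finally,
Table~\ref{tabresults} shows that the number of leaves matters as much as the
depth. We do not know whether the least number of leaves per dependency, over
all equivalent nested mappings, can be computed.

\end{document}
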